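# Pricing the Situation: The Minimax Regret of Context-Aware Prediction for Every Arrival Sequence

Claude

*Autonomous unpublished manuscript*

***Abstract*—A context-aware traffic predictor answers each request with one of $K$ base predictors, whose expected rewards are unknown Hölder functions of the context. Xu, Deng, Demiryurek, Shahabi and van der Schaar bounded the regret of such a system in terms of the contexts that arrive, and later work obtained the optimal worst-case exponent. In this paper, we determine the minimax regret for every individual context sequence, every pattern of delayed or missing labels and every $K$. It equals the value of an explicit linear program, up to a factor that depends only on the dimension and the Hölder exponent. One online algorithm attains this value without knowing the horizon, the future contexts or the future label arrivals. When labels are immediate, the program has a closed form, and the Hölder parameters can be learned at a small additive cost. When labels can be missing, learning these parameters must cost an unbounded factor.**

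## I. Introduction

Traffic predictors are usually trained for particular situations, such as a morning rush hour or a rainy afternoon. A deployed system must learn which of them to trust in the situation, or *context*, at hand. The difficulty of this task depends on the requests. Requests from a few busy intersections are easier to serve than requests scattered over a county, and a sensor outage matters most where little has been observed.

Xu et al. [1] modeled this problem with $K$ base predictors whose expected rewards are $\alpha$-Hölder on $[0,1]^D$. Their main theorem bounds the regret of an adaptive partitioning algorithm, CA-Traffic, after $T$ requests by

$$\sum_l W_l(T)\Big(2^{2\alpha l}(\ln T+AB)+K\pi^2/3\Big). \tag{1}$$

Here $W_l(T)$ counts the activated cubes of side $2^{-l}$, and $A,B$ are constants. For uniform arrivals, (1) has order $T^{(D+2\alpha)/(D+3\alpha)}\ln T$. The best worst-case exponent is now known to be $(D+\alpha)/(D+2\alpha)$ [2], [3]. However, the purpose of a bound such as (1) is to describe the arrivals that actually occur, and a worst-case exponent does not say what is achievable on them.

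Our main result answers this question. From the contexts and the label arrival times we define a linear program with value $\Psi$, and we prove

$$c_{D,\alpha}\,\Psi\ \le\ \text{minimax regret}\ \le\ \text{worst-case regret of our algorithm}\ \le\ C\,\Psi,$$

where $C$ is universal. No factor depending on $T$, $K$ or the Hölder constant is lost. The lower bound holds even for a learner that is told all contexts and label arrival times in advance.

The program has a simple meaning. Naming the best predictor at a context takes $\ln K$ nats of information. Making a request lose $u$ costs about $1+u^2N$ of these nats, where $N$ is the number of labels already received near that request. The environment must share its budget among all scales $u$ at every location.

Section II discusses earlier work. Section III gives the model and the program. Section IV presents the algorithm and proves both bounds. Section V studies unknown smoothness and irregular feedback, and Section VI concludes.

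## II. Related Work

We first compare guarantees for contextual learning and for delayed feedback. We then identify the techniques on which our proofs draw.

### A. Contextual bandits and ensemble learning

The closest improvement of (1) is due to Tekin, Yoon and van der Schaar [2]. Their bound has leading order $T^{(D+\alpha)/(D+2\alpha)}\sqrt{K\ln(KT)}$ on every sequence and needs only bandit feedback. Worst-case lower bounds appear in [3], [4]. Slivkins [4] also adapts to the arrived contexts and the reward gaps, with logarithmic factors. Perchet and Rigollet [5] obtain optimal rates for i.i.d. contexts under density and margin conditions.

With full feedback, one can run exponential weights [6] in each cell of a cover, following the approach of Hazan and Megiddo [7]. This already gives the worst-case upper bound in our Corollary 1, which we do not claim as new. Chaining and locally adaptive methods [8], [9] treat adversarial losses and compete with Lipschitz policies, which is a different benchmark.

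Our result differs from these in three ways: 1) the bounds match on each context sequence separately; 2) they match without logarithmic factors, uniformly in $K$; 3) they cover every label arrival pattern.

### B. Missing and delayed feedback

The extensions in [1] consider randomly missing labels and bounded delays. General reductions for delayed feedback are given in [10]. Qiao and Wu [11] show that the regret for adversarial experts under a given batch schedule is governed by the Euclidean norm of the batch lengths. Their model has no contexts and no fixed mean rewards. To our knowledge, no characterization for individual schedules was available in the model studied here.

### C. Adaptive estimation

Our reward estimates combine confidence intervals across scales, as in [12], [13]. Our selection rule applies Lepski's comparison principle [14] to a random ordering of the predictors. Its analysis uses ratios of the numbers of near-optimal predictors, which resemble the prior mass ratios of [15]. Viewing the entropy of the best action as a budget is an idea of Russo and Van Roy [16]. The local radius in Theorem 2 is an analogue of the spread function in regression [17].

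## III. Problem Formulation

### A. Problem setting

There is a set $\mathcal F$ of $K\ge2$ base predictors. Request $t\in\{1,\dots,T\}$ has a context $\theta^t\in\Theta$ and a reward vector $r^t\in[0,1]^{\mathcal F}$, which becomes known when its label arrives. The vectors $r^t$ are independent over $t$ and satisfy $E\,r^t_f=\mu_f(\theta^t)$. Their laws are otherwise arbitrary. In particular, the rewards of different predictors may be dependent.

**Assumption.** *For a pseudometric $\rho$ on $\Theta$, we have $|\mu_f(\theta)-\mu_f(\theta')|\le\rho(\theta,\theta')$ for all $f,\theta,\theta'$.*

The Hölder condition of [1] is the case $\Theta=[0,1]^D$ and $\rho(\theta,\theta')=L\|\theta-\theta'\|^\alpha$ with $0<\alpha\le1$. An exponent above $1$ forces constant means and is covered by $L=0$.

Let $M$ be the largest number of points with pairwise distances greater than $u/16$ that fit in a closed ball of radius $u$, maximized over all balls. In the Hölder case, a volume comparison gives $M\le(1+2\cdot16^{1/\alpha})^D$. Only our lower bounds involve $M$.

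Let $S_t\subseteq\{1,\dots,t-1\}$ be the set of requests whose labels are available at time $t$, so that $S_t\subseteq S_{t+1}$. *Immediate feedback*, the setting of (1), means $S_t=\{1,\dots,t-1\}$. We call $(\theta^t,S_t)_{t\le T}$ the *schedule*. It is arbitrary and fixed in advance. The learner selects $f_t$ using the contexts seen so far, the vectors $(r^s)_{s\in S_t}$ and its own randomness.

### B. Performance metric

Write $\Delta_f(\theta)=\max_h\mu_h(\theta)-\mu_f(\theta)$. As in [1], the regret is measured against the best predictor for each context:

$$\mathrm{Reg}(T)=\sum_{t=1}^T E\,\Delta_{f_t}(\theta^t).$$

The *minimax regret of the schedule* is $V=\inf\sup\mathrm{Reg}(T)$. The infimum is over learners that know $\rho$ and the whole schedule. The supremum is over reward laws satisfying the Assumption.

### C. The budget program

Let $\mathcal U=\{1,\frac12,\frac14,\dots\}$ be the set of *scales*. For $u\ge0$, define

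$$N_t(u)=|\{s\in S_t:\rho(\theta^s,\theta^t)\le u\}|,\qquad I_t(u)=u^2N_t(u).$$

Since $N_t$ is nondecreasing,

$$I_t(2u)\ge4I_t(u),\qquad I_t(u+v)\ge I_t(u)+I_t(v). \tag{2}$$

The program has a variable $z_{t,u}\in[0,1]$ for each request $t$ and each $u\in\mathcal U$. It can be read as the probability that request $t$ loses about $u$. The cost of scale $u$ at an arrived context $x$ is

$$\Lambda_u(x)=\max\{z_{t,u}(1+I_t(u)):\rho(\theta^t,x)\le u\}.$$

We define

$$\Psi=\sup\Big\{\sum_{t=1}^T\sum_{u\in\mathcal U}u\,z_{t,u}\ :\ \sum_{u\in\mathcal U}\Lambda_u(\theta^s)\le\ln K\ \text{ for all }s\le T\Big\}. \tag{3}$$

Introducing a variable for each maximum makes (3) a linear program. We have $\Psi\ge\ln2$, by taking $z_{1,1}=\ln 2$, while scales below $1/(8T)$ contribute at most $1/4$. Hence a program of polynomial size determines $\Psi$ within a factor of two.

## IV. Optimal Context-Aware Prediction

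### A. Algorithm description

The algorithm has two parts. The first builds one estimate per predictor from neighborhoods of all sizes. The second gives the predictors a random order of priority and departs from that order only on sufficient evidence.

**Algorithm** Context-Aware Race (CA-Race), at request $t$

1. Set $X_f=0$ for all $f$.
2. Go through the scales $u\in\mathcal U$ with $I_t(u)\ge1$ in increasing order. For each $f$, let $\bar r_f(u)$ be the average of $r^s_f$ over the $s\in S_t$ with $\rho(\theta^s,\theta^t)\le u$. Replace $X_f$ by its nearest point in $[\bar r_f(u)-2u,\ \bar r_f(u)+2u]$.
3. Draw independent exponential *clocks* $\xi_f$ of mean one. Say that $h$ *overrules* $f$ if
$$X_h>X_f\quad\text{and}\quad \xi_h\le\xi_f\exp\Big(\tfrac14I_t\big(\tfrac{X_h-X_f}{20}\big)\Big).$$
4. Among the predictors that are not overruled, select the one with the smallest clock.

A predictor with the largest estimate is never overruled, so step 4 is well defined. By (2), overruling is transitive. Thus every overruled predictor is overruled by one that is not itself overruled.

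If the exponent in step 3 were linear in $X_h-X_f$, the rule would be exponential weights. The nonlinear exponent lets it work at every scale at once.

### B. Learning regret analysis

In Lemmas 1–3 we fix a request and omit $t$ and $\theta^t$ from the notation. The *error* of $f$ is $|X_f-\mu_f|$. It is at most $1$, because each update keeps $X_f$ in $[0,1]$. Sums over $u,v,w$ run over scales.

**Lemma 1.** *For every $f$ and every $u\in\mathcal U$, $\Pr(|X_f-\mu_f|>4u)\le3e^{-I(u)}$.*

*Proof.* The claim is trivial if $I(u)<1$. Otherwise every scale $v\ge u$ is used in step 2. The bias of $\bar r_f(v)$ is at most $v$. By Hoeffding's inequality, the interval at scale $v$ therefore misses $\mu_f$ with probability at most $2e^{-2I(v)}$. By (2), these probabilities sum to at most $3e^{-I(u)}$.

If none of these intervals misses $\mu_f$, the error after scale $u$ is at most $4u$. Later projections onto intervals containing $\mu_f$ cannot increase it. □

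Next we describe how a poor predictor can be selected. Fix $u\in\mathcal U$ and put

$$G_u=\{f:\Delta_f\le4u\},\qquad F_u=\{f:32u<\Delta_f\le64u\}.$$

Let $g$ be the member of $G_u$ with the smallest clock, and let $a_v=e^{I(v)/4}$. For a scale $v\ge u$, let $O_v$ be the event that some $h$ with $\Delta_h\le64v$ and $\xi_h\le a_v\xi_g$ has error greater than $4v$.

**Lemma 2.** *Almost surely, if $f\in F_u$ is selected, then either (i) $\xi_f\le\xi_g/a_u$, or (ii) for some scale $v\ge u$, both $\xi_f\le a_v\xi_g$ and $O_v$ hold.*

*Proof.* Note that $\mu_g-\mu_f>28u$.

Suppose first that $\xi_f<\xi_g$. If $f$ or $g$ has error greater than $4u$, then (ii) holds with $v=u$. Otherwise $X_g-X_f>20u$. Since $g$ does not overrule $f$, (i) follows.

Now suppose that $\xi_f>\xi_g$. Then $g$ is overruled by some $h$ that is not overruled, and step 4 gives $\xi_h\ge\xi_f$. Let $v\ge u$ be the smallest scale such that the errors of $g$ and $h$ are both at most $8v$. Then

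$$0<X_h-X_g\le16v+\Delta_g-\Delta_h\le20v-\Delta_h.$$

Hence $\Delta_h\le20v$ and $\xi_f\le\xi_h\le a_v\xi_g$.

If $v>u$, minimality shows that $g$ or $h$ has error greater than $4v$, so $O_v$ holds. If $v=u$, observe that $X_f\ge X_g$, since otherwise $g$ would overrule $f$. So $f$ or $g$ has error greater than $4u$, and $O_u$ holds. □

The next lemma bounds the loss of one request by the growth of the number of near-optimal predictors. Let $n(y)=|\{f:\Delta_f\le y\}|$ and define

$$\lambda_u=\ln\frac{n(64u)}{n(4u)},\qquad \zeta_u=\min\Big\{1,\frac{\lambda_u}{1+I(u)}\Big\},\qquad\Gamma=\sum_u u\,\zeta_u.$$

**Lemma 3.** *The selected predictor satisfies $E\,\Delta_{f_t}\le7000\,\Gamma$.*

*Proof.* Fix a scale $u\ge8\Gamma$ and put $m=n(4u)$. Then $\sum_{w\ge u}\zeta_w\le1/8$, so $\lambda_w=\zeta_w(1+I(w))$ for all $w\ge u$. Consequently, for $v\ge u$,

$$\ln\frac{n(64v)}m\le\sum_{u\le w\le v}\lambda_w\le\frac{1+I(v)}8. \tag{4}$$

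Fix $f\in F_u$. We have $E\xi_g=1/m$ and $E\xi_g^2=2/m^2$. Given $g$ and $\xi_g$, the other clocks are independent. Each is exponential, shifted by $\xi_g$ if the predictor is in $G_u$. So each is at most $y$ with conditional probability at most $y$.

In particular, event (i) has probability at most $e^{-I(u)/4}/m$. Events (ii) with $I(v)<1$ exist only if $I(u)<1$. In that case they and (i) all imply $\xi_f\le e^{1/4}\xi_g$. In either case, (i) and the events (ii) with $I(v)<1$ have total probability at most $2e^{-I(u)/4}/m$.

Now consider (ii) at a scale with $I(v)\ge1$. The clocks are independent of the estimates. We apply Lemma 1 and a union bound over the witness $h$ of $O_v$, separating $h\in\{f,g\}$ from the rest. This bounds the probability by

$$3e^{-I(v)}\,E\big[a_v\xi_g\,(2+n(64v)\,a_v\xi_g)\big]\le\frac{12\,n(64v)}{m^2}\,e^{-I(v)/2}.$$

By (4) and (2), the sum over these scales is at most

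$$\frac{12}m\,e^{-I(u)/4}\,e^{1/8}\sum_{j\ge0}e^{-4^j/8}\le\frac{24}m\,e^{-I(u)/4}.$$

Thus $f$ is selected with probability at most $26e^{-I(u)/4}/m$. Moreover, $|F_u|/m\le e^{\lambda_u}-1\le\lambda_ue^{\lambda_u}$. Using (4) with $v=u$, we get

$$\Pr(f_t\in F_u)\le26\,\zeta_u\,(1+I(u))\,e^{(1-I(u))/8}\le100\,\zeta_u.$$

Every predictor with a positive gap lies in some $F_u$, and those with $u<8\Gamma$ have gap at most $512\Gamma$. Hence $E\Delta_{f_t}\le512\Gamma+\sum_u64u\cdot100\zeta_u\le7000\Gamma$. □

**Lemma 4.** *CA-Race satisfies $\mathrm{Reg}(T)\le42000\,\Psi$.*

*Proof.* We restore the index $t$. Fix an arrived context $x$ and let $n_x(y)=|\{f:\Delta_f(x)\le y\}|$. If $\rho(\theta^t,x)\le u$, the gaps at $\theta^t$ and $x$ differ by at most $2u$. Therefore

$$\zeta_{t,u}(1+I_t(u))\le\lambda_{t,u}\le\ln\frac{n_x(128u)}{n_x(2u)}.$$

The sum of the right-hand side over $u$ splits into six telescoping sums. Each is at most $\ln K$, because $1\le n_x\le K$. So $z_{t,u}=\zeta_{t,u}/6$ is feasible in (3), and $\sum_t\Gamma_t\le6\Psi$. Lemma 3 completes the proof. □

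We turn to the converse. We name the predictors by bit strings and hide different bits of the best name at different scales. Two points need care. The means must stay Lipschitz when many scales overlap, and one bounded reward vector must conceal all of those scales.

**Lemma 5.** *$V\ge\Psi/(10^6M^3)$. This holds for all nested sets $S_t\subseteq\{1,\dots,T\}$, even if they contain future requests.*

*Proof.* It suffices to bound the objective of a feasible $z$ supported on finitely many scales.

*(1) Cells.* For each of these scales $u$, choose a maximal set of arrived contexts with pairwise distances greater than $u/16$. Assign each request to one chosen point within distance $u/16$. This produces *cells* $i$, each with a scale $u_i$, a center $x_i$ and a set of requests $Q_i$. Put

$$c_i=\max_{t\in Q_i}z_{t,u_i}(1+I_t(u_i)),\qquad\phi_i(x)=\max\{0,\ u_i/8-\rho(x,x_i)\}.$$

For $t\in Q_i$, we have $\phi_i(\theta^t)\ge u_i/16$, and every point with $\phi_i>0$ is within $u_i$ of $\theta^t$.

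Write $j\succeq i$ if $u_j\ge u_i$ and $\rho(x_i,x_j)\le u_j/4$. This includes $j=i$. For a given $i$, there are at most $M$ such $j$ at each scale. Say that $i$ and $j$ *overlap* if $\phi_i$ and $\phi_j$ are positive at a common point. If they overlap and $u_j\ge u_i$, then $j\succeq i$. Define

$$\beta_i=\sum_{j\succeq i}c_j\,\frac{u_i}{u_j}\ \ge\ c_i.$$

If $j'\succeq j\succeq i$, then $\rho(x_i,x_{j'})\le u_{j'}/2$, and so $c_{j'}\le\Lambda_{u_{j'}}(x_i)$. Feasibility gives

$$\sum_{j\succeq i}\beta_j\le M^2\sum_v\sum_{w\ge v}\frac vw\Lambda_w(x_i)\le2M^2\ln K=:H. \tag{5}$$

*(2) Allocating bits.* Process the cells in order of decreasing scale. Give cell $i$ a finite union of intervals $\mathcal A_i\subseteq[0,H)$ of total length $\beta_i$, disjoint from $\mathcal A_j$ for every earlier $j\succeq i$. This is possible by (5). Overlapping cells receive disjoint sets.

Let $J=\lfloor\log_2K\rfloor\ge\frac12\ln K$, and draw $U_1,\dots,U_J$ independently and uniformly from $[0,H)$. The *block* of cell $i$ is $B_i=\{q:U_q\in\mathcal A_i\}$. Overlapping cells have disjoint blocks.

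The size $b_i=|B_i|$ is binomial with mean $\nu_i\ge\beta_i/(4M^2)$. Call $i$ *good* if $b_i>\nu_i/2$. A good cell has $b_i\ge1$ and $\beta_i\le8M^2b_i$. The Paley–Zygmund inequality gives

$$\Pr(i\text{ is good})\ge\frac{\nu_i}{4(1+\nu_i)}\ge\frac{\min\{1,c_i\}}{32M^2}. \tag{6}$$

We reveal the blocks to the learner.

*(3) Relevant labels.* Let $Q_i^k$ consist of those $t\in Q_i$ for which $k$ is the least nonnegative integer with $I_t(u_i)\le4^k\max\{1,c_i\}$. By the definition of $c_i$,

$$z_{t,u_i}\le4^{1-k}\min\{1,c_i\}\qquad(t\in Q_i^k). \tag{7}$$

We now fix $k$ and build a random environment for it. Let

$$R_i=\bigcup_{t\in Q_i^k}\{s\in S_t:\phi_i(\theta^s)>0\}.$$

Because the sets $S_t$ are nested, $u_i^2|R_i|\le4^k(1+c_i)$. Let $w_s=\max\{u_i:s\in R_i\}$, with $w_s=1$ if there is no such $i$. For $s\in R_i$, the maximum is attained by a cell $j\succeq i$. Hence

$$u_i\sum_{s\in R_i}w_s\le\sum_{j\succeq i}u_iu_j|R_j|\le4^k(\beta_i+2M). \tag{8}$$

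*(4) The environment.* Name the predictors by strings in $\{0,1\}^J$, using each string at least once. Draw independent uniform *passwords* $\sigma_i\in\{0,1\}^{B_i}$. A predictor *fails* cell $i$ if its name, restricted to $B_i$, differs from $\sigma_i$. With $\delta=2^{-k}/(20M)$ and $\max\emptyset=0$, set

$$\mu_f(x)=\tfrac12-\delta\max\{\phi_i(x):f\text{ fails }i\}. \tag{9}$$

A maximum of $1$-Lipschitz functions is $1$-Lipschitz, so the Assumption holds. The cells with $\phi_i(x)>0$ have disjoint blocks. Some predictor therefore fails none of them, and the best mean at $x$ is $1/2$.

The rewards are generated independently for each request $s$, as follows.

- Draw a threshold $y\in[0,1]$ from the density $p_s(y)=\frac12+\frac1{2w_s}\mathbf 1\{y\le w_s\}$.
- Call cell $i$ *exposed* if $\phi_i(\theta^s)>y$.
- For each bit pattern $\omega$ on the union of the exposed blocks, draw an independent Bernoulli variable $Z_\omega$. Its mean is $1/2$ if $\omega$ agrees with all exposed passwords. Otherwise its mean is $1/2-\delta/p_s(y)$, which lies in $[0.4,0.5]$.
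- Set $r^s_f=Z_\omega$, where $\omega$ is the restriction of the name of $f$.

Then

$$E\,r_f^s=\tfrac12-\delta\int_0^1\mathbf 1\{f\text{ fails some }i\text{ with }\phi_i(\theta^s)>y\}\,dy=\mu_f(\theta^s).$$

*(5) The passwords stay hidden.* Fix the blocks, a good cell $i$, a request $t\in Q_i^k$ and all passwords other than $\sigma_i$. For each $s\in S_t$, give the learner the threshold and all the variables $Z_\omega$.

Changing $\sigma_i$ affects the law of these data only if $s\in R_i$ and $y<\phi_i(\theta^s)$. In that case it exchanges two Bernoulli means. The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. Since $\phi_i\le u_i/8\le w_s$, request $s$ contributes Kullback–Leibler divergence at most

$$\int_0^{u_i/8}\frac{10\,\delta^2}{p_s(y)}\,dy\le3\delta^2u_iw_s.$$

By (8), the divergence between the data laws for any two values of $\sigma_i$ is at most

$$3\delta^24^k(\beta_i+2M)\le\frac{3\cdot10M^2b_i}{400M^2}\le\frac{b_i}8.$$

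The name of $f_t$ provides a guess of $\sigma_i$. If $b_i=1$, Pinsker's inequality shows that the guess is wrong with probability at least $3/8$. If $b_i\ge2$, Fano's inequality gives an error probability of at least $1-(b_i/8+\ln2)/(b_i\ln2)\ge1/4$. So $f_t$ fails $i$ with probability at least $1/4$.

*(6) Summation.* Each request belongs to one cell per scale, and a sum of distinct scales is at most twice its largest term. Thus (9) gives

$$\Delta_{f_t}(\theta^t)\ge\frac\delta{32}\sum_{i:\,t\in Q_i}u_i\mathbf 1\{f_t\text{ fails }i\}.$$

Averaging over the random environment and using (6), we obtain

$$V\ge\frac{2^{-k}}{81920\,M^3}\sum_iu_i\min\{1,c_i\}\,|Q_i^k|.$$

This holds for every $k\ge 0$. By (7),

$$\sum_{t,u}u\,z_{t,u}\le81920\,M^3\,V\sum_{k\ge0}4^{1-k}2^k\le10^6M^3V.\qquad\square$$

Combining Lemmas 4 and 5 gives the main result. We have not optimized the constants.

**Theorem 1.** *For every $K\ge2$, every $T$ and every schedule,*

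$$\frac{\Psi}{10^6M^3}\ \le\ V\ \le\ \sup\mathrm{Reg}_{\text{CA-Race}}(T)\ \le\ 42000\,\Psi.$$

*In the Hölder case, CA-Race is therefore minimax optimal on all schedules simultaneously, up to a factor depending only on $D$ and $\alpha$.*

In the lower bound, two requests with the same context have the same means but may have different reward laws. In [1], the law itself is determined by the context. The two models coincide when the contexts are distinct. The next theorem shows that, under immediate feedback, they have the same minimax regret up to constants for all context sequences.

We first record a simple relaxation of (3). Let

$$e_t=\min\big\{1,\ \inf\{u>0:I_t(u)\ge\ln K\}\big\}.$$

For a scale $u>e_t$, we have $I_t(u)\ge(u/e_t)^2\ln K$, so feasibility forces $z_{t,u}\le(e_t/u)^2$. Summing separately over $u\le e_t$ and $u>e_t$ gives

$$\Psi\le4\sum_te_t. \tag{10}$$

Now let $N(x,u)$ count all requests $s\le T$ with $\rho(\theta^s,x)\le u$, and define

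$$\varepsilon(x)=\min\big\{1,\ \inf\{u>0:u^2N(x,u)\ge\ln K\}\big\},\qquad\Phi=\sum_{t=1}^T\varepsilon(\theta^t).$$

The quantity $\Phi$ does not depend on the order of the requests.

**Theorem 2.** *There are universal constants $c,C>0$ such that, under immediate feedback, every context sequence satisfies*

$$c\,\Phi/M^3\le V\le\sup\mathrm{Reg}_{\text{CA-Race}}(T)\le C\,\Phi.$$

*The lower bound holds even if the reward law must be a function of the context.*

*Proof.* Write $\varepsilon_t=\varepsilon(\theta^t)$. The function $\varepsilon$ is positive. It is $1$-Lipschitz because $N(x',u+\rho(x,x'))\ge N(x,u)$.

(1) For the lower bound, give the learner all $T$ reward vectors at the start, so that $S_t=\{1,\dots,T\}$. This can only help it. Choose the scale $u_t\in[\varepsilon_t/8,\varepsilon_t/4)$. Set $z_{t,u_t}=1/5$ and all other variables to zero.

If $\rho(\theta^t,x)\le u_t$, then $\varepsilon(x)/9\le u_t<\varepsilon(x)/3$. So at most two scales have positive cost at $x$. Each costs at most $(1+\ln K)/5\le\frac12\ln K$. Hence $z$ is feasible, with value at least $\Phi/40$, and Lemma 5 applies. For these sets $S_t$, the number $w_s$ depends only on $\theta^s$. The same is then true of the reward law.

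(2) For the upper bound, by Lemma 4 and (10) it suffices to show $\sum_te_t\le64\Phi$. Let

$$\mathcal T_u=\{t:e_t>u,\ \varepsilon_t\le u/8\}.$$

Considering for each $t$ the scale with $u<e_t\le2u$, we get

$$\sum_te_t\le16\Phi+2\sum_uu|\mathcal T_u|. \tag{11}$$

Let $P_u$ be a maximal set of contexts of requests in $\mathcal T_u$ with pairwise distances greater than $u/2$. In a ball of radius $u/2$, the last request of $\mathcal T_u$ has all the earlier ones within distance $u$, and it satisfies $I_t(u)<\ln K$. The ball thus holds at most $1+u^{-2}\ln K\le3u^{-2}\ln K$ such requests. It follows that $|\mathcal T_u|\le3|P_u|u^{-2}\ln K$.

Start at $x\in P_u$. As long as possible, move from the current point $y$ to an arrived context $y'$ with $\rho(y,y')\le\varepsilon(y)$ and $\varepsilon(y')\le\varepsilon(y)/2$. The process stops at some $y$.

The ball of radius $\varepsilon(y)$ around $y$ lies within distance $2\varepsilon(x)\le u/4$ of $x$. These balls are therefore disjoint for different $x\in P_u$. Each contains at least $\varepsilon(y)^{-2}\ln K$ requests $s$, and all of them satisfy $\varepsilon(y)/2<\varepsilon_s\le2\varepsilon(y)\le u$. Hence

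$$\tfrac14|P_u|\ln K\le\sum_{s:\,\varepsilon_s\le u}\varepsilon_s^2.$$

We conclude that $\sum_uu|\mathcal T_u|\le12\sum_s\varepsilon_s^2\sum_{u\ge\varepsilon_s}u^{-1}\le24\Phi$. Substituting in (11) completes the proof. □

The following corollary puts the result in the form of (1).

**Corollary 1.** *Assume the Hölder condition and immediate feedback. Take any $A\ge1$ and $p>0$, and let $W_l(T)$ count the level-$l$ cubes that CA-Traffic would activate with splitting threshold $A2^{pl}$. Then, for a universal constant $C'$, CA-Race satisfies*

$$\mathrm{Reg}(T)\le C'\sum_{l\ge0}W_l(T)\Big(ALD^{\alpha/2}2^{(p-\alpha)l}+2^{pl/2}\sqrt{A\ln K}\Big). \tag{12}$$

*For fixed $L>0$, $\alpha$ and $D$, and for $T\ge\ln K$, the largest value of $V$ over context sequences has order $T^{\frac{D+\alpha}{D+2\alpha}}(\ln K)^{\frac\alpha{D+2\alpha}}$.*

*Proof.* In a group of $m$ requests with $\rho$-diameter $d$, each has $\varepsilon_t\le d+\sqrt{\ln K/m}$. So the group contributes at most $md+\sqrt{m\ln K}$ to $\Phi$. A level-$l$ cube serves at most $2A2^{pl}$ requests and has $\rho$-diameter $LD^{\alpha/2}2^{-\alpha l}$. This proves (12).

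Let $h=(\ln K/T)^{1/(D+2\alpha)}$. Grouping the requests by a uniform grid of $\lceil1/h\rceil^D$ cubes and applying Cauchy–Schwarz gives $\Phi=O(Th^\alpha)$. Conversely, spread the requests evenly over the centers of these cubes. For $u<L(h/2)^\alpha$ we then have $N(\theta^t,u)\le Th^D+1\le3h^{-2\alpha}\ln K$. Hence $\varepsilon_t\ge\min\{L2^{-\alpha},\frac12\}h^\alpha$. □

With $p=3\alpha$, the choice made in [1], bound (12) removes the factor $\ln T$ from (1) and depends on $K$ only through $\sqrt{\ln K}$. The same algorithm also satisfies (12) with $p=2\alpha$, where each cube costs order $2^{\alpha l}$ instead of $2^{2\alpha l}$.

## V. Extensions

### A. Unknown smoothness

CA-Traffic is tuned with $\alpha$, while CA-Race uses both $\alpha$ and $L$. Under immediate feedback, standard aggregation removes both requirements.

**Proposition 1.** *Assume immediate feedback and a known horizon $T\ge3$, and put $\ell=\lceil\log_2T\rceil$. There is one algorithm that satisfies*

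$$\mathrm{Reg}(T)=O\big(\Phi+\sqrt{T\ln\ln T}\big),$$

*with a universal constant, for all $\alpha\in[1/\ell,1]$ and all $L$ with $LD^{\alpha/2}\le T$.*

*Proof.* Let $d=\|\theta-\theta'\|/\sqrt D\le1$, so that $\rho=L_0d^\alpha$ with $L_0=LD^{\alpha/2}$. Run a copy of CA-Race for each metric $\rho'=2^jd^{\,i/\ell^2}$, where $i,j$ are integers with $|j|\le\ell$ and $1\le i\le\ell^2$. Combine the copies by exponential weights. With $m$ copies, this adds at most $\sqrt{(T/2)\ln m}$ to the regret of any one copy [6, Theorem 2.2].

Take the largest $i$ with $i/\ell^2\le\alpha$ and the smallest allowed $j$ with $2^j\ge L_0$. Then $\rho'\ge\rho$, so the Assumption holds for $\rho'$. If $j=-\ell$ or $d<2^{-2\ell^2}$, then $\rho'\le1/T$. Otherwise $\rho'\le8\rho$.

The radii of this copy therefore satisfy $e'_t\le8e_t+1/T$. The claim follows from Lemma 4, (10), the bound $\sum_te_t\le64\Phi$ and $\Phi\ge1$. □

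### B. Missing and delayed feedback

Theorem 1 already covers every pattern of missing and delayed labels. We now show that two conclusions drawn under immediate feedback fail for general patterns.

First, the sum $\sum_te_t$ of the individual difficulties no longer gives the regret. Take $\rho=0$, an integer $P\ge1$, $k=\lceil\ln K\rceil$ and $n=k4^P$. The first $n$ requests are served with no labels. Then, for $b=1,\dots,P$, a phase of $2^bn$ requests is served with exactly $k4^b$ of those first labels available.

**Proposition 2.** *For this schedule, $\sum_te_t=\Theta(nP)$, whereas*

$$V=\Theta\Big(n\sqrt{\min\{P,\lceil\ln K\rceil\}}\Big).$$

*Proof.* In phase $b$, $e_t=2^{-b}\sqrt{\ln K/k}$, which proves the first claim. Since $M=1$, it remains to evaluate $\Psi$.

The first $n$ requests contribute at most $2n$. In phase $b$, we have $z_{t,u}\le\min\{1,\Lambda_u,\Lambda_u/(ky^2)\}$, where $y=2^bu$. Summing over the phases, scale $u$ contributes at most

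$$n\sum_{y\in2^{\mathbb Z}}y\min\Big\{1,\Lambda_u,\frac{\Lambda_u}{ky^2}\Big\}\le\frac{4n}{\sqrt k}\min\{\Lambda_u,\sqrt{\Lambda_u}\}.$$

As $\sum_u\Lambda_u\le k$, the total is at most $4n\sqrt k$. Alternatively, the scales $u\ge2^{-P}$ contribute at most $4n\sqrt{P+1}$ by Cauchy–Schwarz, and the remaining scales contribute at most $2^{-P}T\le2n$.

For the converse, let $h=\min\{P,k\}$ and choose a scale $y\in(\frac1{2\sqrt h},\frac1{\sqrt h}]$. Set $z_{t,2^{-b}y}=1/4$ for the requests in each phase $b\le h$. The total cost is at most $(h+k)/4\le\ln K$, and the value is at least $n\sqrt h/8$. □

For fixed $K$, the sum $\sum_t e_t$ thus overestimates the regret by a factor of order $\ln T$. The shared budget in (3) is needed to obtain the right answer.

Second, knowledge of $L$ cannot be removed from Theorem 1. This is a version of the cost of pointwise adaptation found by Lepski [14].

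**Proposition 3.** *Let $K=2$ and $D=\alpha=1$. There are arbitrarily long schedules on which every algorithm has worst-case regret $\Omega(\sqrt{\ln T})\,V$ for at least one of $L=0$ and $L=1$.*

*Proof.* Present $m^2$ requests at context $0$ and then $m$ requests at context $1$, all with immediate labels. End with $m^2$ unlabeled requests at context $1$. By Theorem 1 and (10), $V=O(m)$ for $L=0$ and $V=O(m^{3/2})$ for $L=1$.

Let $\delta=\sqrt{\ln m/(100m)}$. Predictor 1 always earns $1/2$. Predictor 2 has Bernoulli rewards, with mean $1/2-\delta$ in a first environment and mean $1/2-\delta+2\delta\theta$ in a second. These environments are admissible for $L=0$ and $L=1$, respectively.

Let $q$ and $q'$ be the respective probabilities of selecting predictor 2 at a uniformly chosen request of the last phase. Data processing gives

$$q'\ln(1/q)-\ln2\le\mathrm{kl}(q',q)\le22m\delta^2\le\tfrac14\ln m.$$

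If $q'\le1/2$, the regret in the second environment is at least $m^2\delta/2=\Omega(m^{3/2}\sqrt{\ln m})$. Otherwise $q\ge1/(4\sqrt m)$, and the regret in the first environment is at least $m^2\delta q=\Omega(m\sqrt{\ln m})$. □

## VI. Conclusions

We determined the minimax regret of context-aware predictor selection, up to constants, for every context sequence and every label arrival pattern. It is the value of a linear program that divides a budget of $\ln K$ among the scales at each context, and one online algorithm attains it on all schedules. Under immediate feedback, the value reduces to a sum of local radii, which replaces the bound of [1] by one that is tight on each sequence.

Two questions remain open. The first is how far the factor $M^3$ can be reduced. The second is the minimax regret under irregular feedback when contexts repeat exactly and repeated contexts must share their entire reward law.
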